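# The Price of Not Knowing the Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Lovász and Winkler showed that a finite irreducible Markov chain of mixing time at most $T$ can be brought within $\varepsilon$ of stationarity in $O(T\ln(1/\varepsilon))$ expected steps by a *blind* stopping rule, one that never looks at the state. Their rule must be told $T$. We determine what can be done when $T$ is unknown.

Consider any algorithm that learns about a chain only by drawing transitions, and draws at most $L$ of them on average, however many states there are. Let $d(T)$ be its worst total variation error over all chains, reversible or not, of mixing time at most $T$. We prove that
$$\int_5^\infty \ln^+\frac1{2d(T)}\,dT\;\le\;\frac{\pi^2}{2}\,L .$$
The constant is best possible, and matching rules can be taken to be blind. In particular, the largest $b$ for which the error can be held to $e^{-b/T}$ for all $5\le T\le b$ is $(\pi^2/2+o(1))L/\ln L$, whereas for reversible chains $b$ can be of order $L$.

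Finally, we show that the constant $\pi^2/2$ is approached by a very simple rule: run the chain for as long as it takes to collect a full set of coupons.

## 1 Introduction

One often has to decide how long to run a Markov chain without knowing how fast it mixes. The length of the run may be random, and it is natural to ask which distribution makes the best use of a given budget.

Lovász and Winkler [11] define the mixing time $T_{\rm mix}$ as the least expected time in which a stopping rule can reach the stationary distribution exactly, from the worst starting state. They show [11, Theorem 7.2] that a rule which ignores the walk does nearly as well. It stops after a sum of independent uniform times, each drawn from a window of length about $8T_{\rm mix}$. A budget of $L$ steps then buys an error exponentially small in $L/T_{\rm mix}$, provided that the window has been tuned to the chain.

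For reversible chains no tuning is needed. By a theorem of Aldous [1], a Poisson number of steps works for all values of $T_{\rm mix}$ at once; Peres and Sousi [14] prove the analogue for the lazy walk. Without reversibility the familiar untuned rules are much weaker. The lazy walk on a directed cycle needs order $T_{\rm mix}^2$ steps, and a single uniform time guarantees only an error of order $T_{\rm mix}/L$.

We show that no rule can close this gap entirely. Let $A(T)\ge 1$ be the required value of $\ln(1/\text{error})$ on chains with $T_{\rm mix}\le T$, for $T$ ranging over an interval that starts at $5$. Then the least expected number of steps is, within absolute constant factors, *the area under the graph of $A$*. If the largest rectangle under the graph occupies a vanishing fraction of that area, the least number of steps is
$$\Bigl(\frac{2}{\pi^2}+o(1)\Bigr)\int A(T)\,dT .$$
For reversible chains one pays only for the largest rectangle. The precise statements are Theorems 5.3 and 7.3.

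The lower bound applies to every algorithm that draws transitions from an unknown chain, including those that inspect the states or restart the walk. The upper bound is attained by blind rules, and in the strong pointwise sense used in [11]. It follows that knowing the mixing time only to within a factor $K$ multiplies the cost of exponential accuracy by order $\ln K$ (Corollary 7.4). In Section 8 we prove that the coupon collector's waiting time is an asymptotically optimal run length.

Two limits of these results should be stated. The lower bound concerns guarantees that are uniform in the number of states; given time to visit every state, one can sample an unknown chain exactly [11, 15]. Also, for a single known value of $T$ we do not determine the best constant.

The closest earlier result that we know is the theorem of [11] just described. Chatterjee [4] relates time averages of nonreversible chains to a singular value gap, and Eberle and Lörler [6] note that iterated averages give exponential decay. Smooth weights are used to accelerate ergodic averages of rotations in [5, 16]. Our lower bound uses the classical logarithmic integral of Paley and Wiener [13] and Ingham [8]. The same integral underlies Bode's constraint on feedback systems [3] and the almost exponential filters used by Hastings [7] for quantum systems. The work here is to convert frequency into mixing time with the exact constant, for arbitrary chains, and to attain the resulting bound with nonnegative weights.

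## 2 Notation and Preliminaries

All chains are irreducible, with finitely many states and at least two. We write $M$ for the transition matrix and $\mu$ for the stationary distribution, since $\pi$ is needed for the number. Let $J$ be the matrix whose rows all equal $\mu$, and put $\Delta=I-M$. We write $\ln^+x=\max(\ln x,0)$.

As in [11], $H(\sigma,\tau)$ is the least mean length of a stopping rule that leads from distribution $\sigma$ to distribution $\tau$, and $T_{\rm mix}=\max_sH(s,\mu)$. We use the formula [11, Theorem 5.2]
$$H(s,\mu)=\max_j\bigl(H(s,j)-H(\mu,j)\bigr), \tag{1}$$
in which the terms on the right are ordinary mean hitting times.

A *blind rule* is a nonnegative integer random variable $\Gamma$, independent of the walk. If $\varphi(\lambda)=\mathrm E\lambda^\Gamma$, the rule leads from $\sigma$ to $\sigma\varphi(M)$. We call $\varphi(M)$ its *matrix*. For a random real $\rho\ge0$, the rule "take a Poisson number of steps with mean $\rho$" is blind. It has mean length $\mathrm E\rho$ and matrix $\mathrm Ee^{-\rho\Delta}$.

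**Definition.** A *sampler* is a randomized algorithm that is given $N$ and has access to an unknown chain on $\{1,\dots,N\}$. It may repeatedly name a state and request an independent transition out of it. It ends by outputting a state. Its *cost* is the supremum, over all $N$ and all chains, of the expected number of requests. Its *error* $d(T)$ is the supremum, over all chains with $T_{\rm mix}\le T$, of the total variation distance between its output distribution and $\mu$.

Every stopping rule that is not told $M$ gives a sampler, by starting at state $1$. For a blind rule the cost is $\mathrm E\Gamma$, and relabeling shows that $d(T)$ covers all starting states.

**Definition.** A *specification* is a nonincreasing function $A:(0,\infty)\to\{0\}\cup[1,\infty)$ that is constant on $(0,5]$ and zero for large $T$. Put
$$\operatorname{area}(A)=\int_0^\infty A(T)\,dT,\qquad \operatorname{rect}(A)=\sup_T\,TA(T).$$
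A sampler *meets* $A$ if $d(T)\le e^{-A(T)}$ for all $T$. A blind rule *meets $A$ pointwise* if, for every $T$, every chain with $T_{\rm mix}\le T$ and every start, its final distribution satisfies $\tau\ge(1-e^{-A(T)})\mu$.

The pointwise requirement is the stronger one. Note that $\operatorname{rect}(A)\le\operatorname{area}(A)$, and that the set where $A>0$ has length at most $\operatorname{rect}(A)$.

## 3 Elementary Properties

Let $\mathcal B$ be the space of complex functions on the states with $\mu$-mean zero, under the maximum norm. All matrix norms and inverses below refer to $\mathcal B$. A stochastic matrix $K$ that preserves $\mu$ has $\|K\|\le1$. By testing on centered indicator functions, we see that each of its rows is within $\|K\|$ of $\mu$ in total variation.

Let $Z=(\Delta+J)^{-1}-J$, where here the inverse is that of the full matrix. Then $\Delta Z=I-J$ and $ZJ=JZ=0$, and it is standard that $H(i,j)=(Z_{jj}-Z_{ij})/\mu_j$. Thus (1) gives
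$$T_{\rm mix}=\max_{i,j}\,(-Z_{ij}/\mu_j). \tag{2}$$

**Lemma 3.1** *A chain and its time reversal have the same mixing time. If $T\ge T_{\rm mix}$, then $\|\Delta^{-1}\|\le T$.*

*Proof.* Reversal transposes the array $Z_{ij}/\mu_j$, which gives the first statement (due to Lovász and Winkler [12]). By (2), the matrix $J+Z/T$ is stochastic, and on $\mathcal B$ it equals $\Delta^{-1}/T$. □

The next lemma converts norm bounds to pointwise bounds with little loss in the exponent. It is a variant of the Aldous–Diaconis comparison of separation with variation distance [2].

**Lemma 3.2** *Suppose that the matrix of a blind rule has norm at most $\varepsilon$ on every chain with $T_{\rm mix}\le T$. Then on these chains the sum of $p$ independent copies of the rule gives $\tau\ge(1-p\varepsilon^{p-1})\mu$, from every start.*

*Proof.* Let $K$ be the matrix and $\hat K$ its time reversal. By Lemma 3.1, $\|\hat K\|\le\varepsilon$ as well. The case $p=1$ is trivial. Assume the claim for $p$, fix $i,j$, and put
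$$f(k)=\frac{K^p_{ik}}{\mu_k}-1,\qquad g(k)=\frac{K_{kj}}{\mu_j}-1=\frac{\hat K_{jk}}{\mu_k}-1 .$$
Both functions have mean zero. Moreover $f^-\le p\varepsilon^{p-1}$, $g^-\le1$, $\mu(f^+)\le\varepsilon^p$ and $\mu(g^+)\le\varepsilon$. Hence
$$K^{p+1}_{ij}/\mu_j-1=\mu(fg)\ge-\mu(f^-g^+)-\mu(f^+g^-)\ge-(p+1)\varepsilon^p. \qquad\square$$

## 4 Samplers That Look

When the state space may be arbitrarily large, inspecting the states is of no help. The reason is that each state can be split into so many copies that a sampler never sees the same one twice.

**Theorem 4.1** *For every sampler of finite cost $L$ and error $d$, there is a blind rule of mean length at most $L$ whose error $d'$ satisfies $d'(T)\le d(T+1)$ for all $T$.*

*Proof.* For large $N$ put $m=\lfloor N^{1/8}\rfloor$ and $q=\lfloor\sqrt N\rfloor$. In the *dummy experiment* we answer each request with a uniformly random state not yet mentioned by either party, and abort if the sampler makes more than $m$ requests. A state first mentioned by the sampler has *depth* $0$. The answer to a request at depth $k$ has depth $k+1$. Let $\Gamma_N$ be the depth of the output, or $m$ if the run is aborted. No chain is involved in this definition.

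Now let $M$ be a chain on $n$ states, and let $s$ be one of them. Choose disjoint $q$-element sets $S_j\subset\{1,\dots,N\}$ uniformly at random, one for each state $j$ of $M$, and let $R$ be the remainder. Give color $c(x)=j$ to $x\in S_j$, and color $s$ to $x\in R$. For $j\ne s$ let $\nu_j$ be uniform on $S_j$. Let $\nu_s$ be uniform on $S_s$ with probability $1-1/N$ and uniform on $R$ otherwise. Define
$$M'_{xy}=M_{c(x)c(y)}\,\nu_{c(y)}(y).$$
This chain is irreducible, its colors evolve according to $M$, and its stationary distribution is $\mu_{c(y)}\nu_{c(y)}(y)$. Applying an optimal rule to the colors and then taking one more step shows that $T_{\rm mix}(M')\le T_{\rm mix}(M)+1$.

Run the sampler on $M'$ for at most $m$ requests, revealing the set that contains a state only when the state is mentioned. At most $2m+1$ states are mentioned. A state newly mentioned by the sampler lies outside $R$ with conditional probability at most $nq/(N-2m-1)$. An answer lies in $R$, or has been mentioned before, with conditional probability at most $1/N+(2m+1)/q$. Otherwise, by symmetry, the answer is uniform among the unmentioned states, whatever its color.

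We can therefore couple this run with the dummy experiment, colored by giving depth $0$ the color $s$ and making an independent step of $M$ for each request. The coupling fails with probability $O_n(N^{-1/4})$.

Apply this first to any one fixed $M$. The number of requests in the dummy experiment, truncated at $m$, has mean at most $L+O(mN^{-1/4})=L+o(1)$. So $\mathrm E\Gamma_N\le L+o(1)$, and the probability of aborting tends to zero. Along a subsequence, $\Gamma_N$ converges in distribution to some $\Gamma$ with $\mathrm E\Gamma\le L$.

Finally take any $M$ with $T_{\rm mix}\le T$ and any $s$. In the dummy experiment the colors do not influence the sampler. Hence, along the subsequence, the color of the output on $M'$ converges in distribution to row $s$ of $\mathrm EM^\Gamma$. For every choice of the sets, that color is within $d(T+1)$ of $\mu$. The same therefore holds for the average over the sets, and for the limit. □

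## 5 The Area Inequality

The hard examples are directed cycles with a little holding and a little restarting. Their eigenvalues sweep out a circle tangent to the unit circle at $1$.

**Lemma 5.1** *For $0<\theta<\pi/2$ there is a chain with $T_{\rm mix}\le\pi/\theta+4/3$ that has the eigenvalue $e^{i\theta}\cos\theta$, with an eigenfunction in $\mathcal B$ of constant modulus $1$.*

*Proof.* Let $n=\lfloor2\pi/\theta\rfloor\ge4$ and $\omega=2\pi/n$, so that $\theta\le\omega<\theta(1+1/n)$ and $\omega\le\pi/2$. Put
$$\alpha=\frac{\cos\theta\,\sin(\omega-\theta)}{\sin\omega},\qquad \beta=\frac{\cos\theta\,\sin\theta}{\sin\omega}.$$
Then $\alpha+\beta e^{i\omega}=e^{i\theta}\cos\theta$, and
$$0\le\alpha\le(\omega-\theta)\cot\theta<\frac1n,\qquad \alpha+\beta=\frac{\cos\theta\,\cos(\theta-\omega/2)}{\cos(\omega/2)}<1 .$$
On $\mathbb Z_n$, let $P$ be the shift $j\mapsto j+1$, let $J$ have all entries $1/n$, and take
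$$M=\alpha I+\beta P+(1-\alpha-\beta)J .$$
The function $j\mapsto e^{i\omega j}$ is the required eigenfunction.

With $r=\beta/(1-\alpha)<1$ we have $(1-\alpha)Z=\sum_{t\ge0}r^t(P^t-J)$. By (2),
$$(1-\alpha)T_{\rm mix}=\frac1{1-r}-\frac{nr^{n-1}}{1-r^n}=\frac{\sum_{v=0}^{n-2}(v+1)r^v}{\sum_{v=0}^{n-1}r^v}\le\frac{n+1}2,$$
where the last step uses the fact that the weights $r^v$ decrease. Thus $T_{\rm mix}\le n(n+1)/(2n-2)\le n/2+4/3$. □

**Theorem 5.2** *Every sampler of cost $L$ satisfies*
$$\int_5^\infty\ln^+\frac1{2d(T)}\,dT\le\frac{\pi^2}2L .$$

*Proof.* Assume $L<\infty$. Take the blind rule $\Gamma$ of Theorem 4.1, with generating function $\varphi$. Put $F(\zeta)=\varphi((1+\zeta)/2)$. This function is analytic in the unit disc, continuous on its closure, and bounded by $1$. For $0<x<1$, Jensen's inequality gives $F(x)\ge((1+x)/2)^L$. Since $\ln|F|$ is subharmonic,
$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-x^2}{|e^{it}-x|^2}\,\ln\frac1{|F(e^{it})|}\,dt\le L\ln\frac2{1+x}.$$
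Divide by $1-x$ and let $x\to1$, using Fatou's lemma. Put $t=2\theta$ and $u(\theta)=-\ln|\varphi(e^{i\theta}\cos\theta)|\ge0$. As $u$ is even, we obtain
$$\int_0^{\pi/2}\frac{u(\theta)}{\theta^2}\,d\theta\le\int_0^{\pi/2}\frac{u(\theta)}{\sin^2\theta}\,d\theta\le\frac\pi2L. \tag{3}$$

Run $\Gamma$ on the chain of Lemma 5.1. The mean of the eigenfunction has modulus $e^{-u(\theta)}$ at the final state, and is zero under $\mu$. Therefore
$$e^{-u(\theta)}\le2d'(\pi/\theta+4/3)\le2d(\pi/\theta+7/3).$$
Substitute $T=\pi/\theta+7/3$ in (3). Then $|dT|=\pi\,d\theta/\theta^2$, and $T$ ranges over $(13/3,\infty)$. □

**Theorem 5.3** *If a sampler of cost $L$ meets the specification $A$, then*
$$L\ge\frac2{\pi^2}\bigl(\operatorname{area}(A)-2\operatorname{rect}(A)\bigr)\qquad\text{and}\qquad L\ge\frac16\operatorname{rect}(A).$$
*Consequently $L\ge\operatorname{area}(A)/17$.*

*Proof.* The integrand in Theorem 5.2 is at least $A(T)-\ln2$ wherever $A(T)>0$. Omitting $(0,5]$ loses at most $\operatorname{rect}(A)$ of the area, and the term $\ln2$ loses at most as much again. This gives the first bound.

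For the second, let $T\ge5$ and $A(T)\ge1$. The symmetric two-state chain with second eigenvalue $\lambda=1-1/(T-1)$ has $T_{\rm mix}=T-1$. On it, the blind rule of Theorem 4.1 has error $\varphi(\lambda)/2\ge\lambda^L/2$. Since $\ln(1/\lambda)\le1/(T-2)$, we get
$$L\ge(T-2)(A(T)-\ln2)\ge TA(T)/6 .$$
The last assertion follows because $\pi^2/2+12<17$. □

For reversible chains the first bound has no counterpart. Aldous [1] proved that there is an absolute constant $c$ with the following property: for a reversible chain, any two rows of $e^{-cT_{\rm mix}\Delta}$ are within $1/e$ in total variation. This distance is submultiplicative. So a Poisson number of steps with mean $2c\operatorname{rect}(A)$ meets $A$ on all reversible chains.

## 6 Slow Rotations

In Lemma 5.1, rotation at angular speed $\theta$ comes with a mixing time of about $\pi/\theta$. To match the constant in Theorem 5.2 we must know that no chain can rotate, even approximately, any more slowly than this. An eigenvalue bound would not suffice, since $M$ need not be normal.

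**Theorem 6.1** *For every $0<y_0<\pi$ there is a $\kappa>0$ with the following property. For every chain and every $T\ge T_{\rm mix}$, the matrix $G=T\Delta$ satisfies*
$$\|(G+iy)^{-1}\|\le1/\kappa\qquad\text{for all real $y$ with }|y|\le y_0 .$$

*Proof.* Let $f\in\mathcal B$ have norm $1$, and put $\eta=\|(G+iy)f\|$. We must bound $\eta$ from below. By conjugation we may assume $y\ge0$. If $y\le1/2$, then Lemma 3.1 gives $\eta\ge1/2$, so assume $y>1/2$. After multiplying $f$ by a scalar, we have $f(s)=1$ for some state $s$.

Start at $s$ and make the steps of $M$ at the rings of a Poisson clock of rate $T$. Call the resulting process $X_t$. Its generator is $-G$, so
$$e^{-iyt}f(X_t)+\int_0^te^{-iyv}\,\bigl((G+iy)f\bigr)(X_v)\,dv$$
is a martingale. Let $\rho$ be a stopping time of finite mean, and put $W=e^{-iy\rho}f(X_\rho)$. Optional stopping gives $|\mathrm EW-1|\le\eta\,\mathrm E\rho$. Since $|W|\le1$, we have $|W-1|^2\le2(1-\operatorname{Re}W)$. Hence
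$$\mathrm E\,|f(X_\rho)-e^{iy\rho}|\le\sqrt{2\eta\,\mathrm E\rho}. \tag{4}$$

Let $\rho_0$ be the time at which an optimal rule from $s$ to $\mu$ stops, so that $\mathrm E\rho_0\le1$. Let $\rho_1=\rho_0+U$, where $U$ is independent and uniform on $[0,2\pi/y]$. Then $\mathrm E\rho_1<8$. Both $X_{\rho_0}$ and $X_{\rho_1}$ have distribution $\mu$, and $e^{iy\rho_1}$ is uniform on the unit circle.

Choose $a>0$ with $\pi a/(a+1)>y_0$, and define
$$g(e^{it})=\min\{t,\;a(2\pi-t)\},\qquad 0\le t\le2\pi .$$
Extend $g$ to a real Lipschitz function on the closed disc, with Lipschitz constant $\Lambda$. Its average on the circle is $\pi a/(a+1)$, and $g(e^{it})\le t$ for all $t\ge0$. Since $\mathrm Eg(f(X_{\rho_0}))=\mathrm Eg(f(X_{\rho_1}))$, two applications of (4) give
$$\frac{\pi a}{a+1}-8\Lambda\sqrt\eta\;\le\;\mathrm Eg(e^{iy\rho_0})\;\le\;y\,\mathrm E\rho_0\;\le\;y_0 .$$
This bounds $\eta$ below in terms of $y_0$ alone. □

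## 7 Optimal Blind Rules

Theorem 6.1 suggests using a run length whose distribution contains no high frequencies. Such a distribution cannot be supported on the positive half-line, but it can come exponentially close. The substitution in the next proof is the one that diagonalizes the finite Hilbert transform [10].

**Lemma 7.1** *Let $0<\delta<1$. For all sufficiently large $m$ there is a real random variable $X$ with a continuous density, whose characteristic function vanishes outside $[-2,2]$, such that*
$$\mathrm E|X|\le(1+\delta)m,\qquad \Pr(X<0)\le e^{-(\pi-\delta)m}.$$

*Proof.* Let $\chi(\xi)=c(1-\xi^2)^q$ on $[-1,1]$, normalized so that $\int\chi^2=1$. Fix an integer $q\ge2$ so large that $\int\chi^2(1-\xi^2)^{-2}\,d\xi<1+\delta$. Put
$$g(t)=\frac1{\sqrt{2\pi}}\int_{-1}^1\chi(\xi)\,e^{-im\operatorname{artanh}\xi}\,e^{it\xi}\,d\xi .$$
By Plancherel's theorem, $|g|^2$ is a probability density. Let $X$ have this density. Its characteristic function is the autocorrelation of a function supported on $[-1,1]$, so it vanishes outside $[-2,2]$. Plancherel's theorem applied to the derivative gives
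$$\mathrm EX^2=\int\chi'^2\,d\xi+m^2\int\frac{\chi^2}{(1-\xi^2)^2}\,d\xi ,$$
and the first bound follows for large $m$.

Substituting $\xi=\tanh u$, we get
$$g(t)=\frac c{\sqrt{2\pi}}\int_{-\infty}^\infty(\cosh u)^{-2q-2}\,e^{i(t\tanh u-mu)}\,du .$$
Move the line of integration to $u-iv$, where $v=\pi/2-\delta/4$. The integrand is analytic in the intervening strip and decays exponentially at both ends. For real $u$,
$$|\cosh(u-iv)|\ge\cos v\,\cosh u,\qquad -\operatorname{Im}\tanh(u-iv)=\frac{\sin2v}{\cosh2u+\cos2v}\ge\frac{\sin2v}{2\cosh^2u}.$$
So for $t<0$, with constants independent of $m$,
$$|g(t)|\le Ce^{-mv}\int_{-\infty}^\infty(\cosh u)^{-2q-2}\exp\Bigl(-\frac{|t|\sin2v}{2\cosh^2u}\Bigr)\,du .$$
As a function of $t<0$, the exponential has $L^2$ norm $\cosh u/\sqrt{\sin2v}$. Minkowski's inequality now gives $\Pr(X<0)\le C'e^{-2mv}=C'e^{-(\pi-\delta/2)m}$, which suffices for large $m$. □

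We turn this into a building block that reduces the error by a fixed factor. The integration by parts below is familiar from Tauberian theorems such as that of Katznelson and Tzafriri [9].

**Lemma 7.2** *For every $\delta>0$ there are constants $\gamma,\ell>0$ and a random variable $Y\ge0$ with $\mathrm EY\le(2/\pi^2+\delta)\gamma$, such that for every chain and all $T'\ge T\ge T_{\rm mix}$,*
$$\bigl\|\mathrm Ee^{-(T'Y+\ell T)\Delta}\bigr\|\le e^{-\gamma}.$$

*Proof.* Apply Lemma 7.1 with a small parameter $\delta'$, and put
$$y_0=\pi-\delta',\qquad Y=\frac{2X^+}{y_0},\qquad \gamma=y_0m-\ln3 .$$
For small $\delta'$ and large $m$, the bound on $\mathrm EY$ holds. Fix these parameters.

Let $G=T\Delta$ and $V=2T'X/(y_0T)$. The matrix to be bounded is $\mathrm Ee^{-(V^++\ell)G}$. Let $k$ be the density of $V$, and consider instead
$$Q=\mathrm E\bigl[e^{-(V+\ell)G};\,V+\ell\ge0\bigr]=\int_0^\infty k(t-\ell)\,e^{-tG}\,dt .$$
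The two expectations differ only on the event $X<0$. Their difference therefore has norm at most $2e^{-y_0m}$.

The characteristic function $h(y)=\mathrm Ee^{iyV}$ is continuously differentiable and vanishes outside $[-y_0,y_0]$. We have $\int|h|\le2\pi$. Since $\int|h'|$ is unchanged by rescaling, we also have $\int|h'|\le4\,\mathrm E|X|\le8m$. For a fixed chain, $e^{-tG}$ decays exponentially on $\mathcal B$, so Fourier inversion and Fubini's theorem give
$$Q=\frac1{2\pi}\int_{-y_0}^{y_0}h(y)\,e^{iy\ell}\,(G+iy)^{-1}\,dy .$$
Integrating by parts and using Theorem 6.1,
$$\|Q\|\le\frac1{2\pi\ell}\Bigl(\frac{8m}\kappa+\frac{2\pi}{\kappa^2}\Bigr).$$
Choose $\ell$ to make this at most $e^{-y_0m}$. The total is then at most $3e^{-y_0m}=e^{-\gamma}$. □

The delay $\ell T$ may be much longer than the block itself. However, the delay is deterministic, so blocks of different scales can share it. This is why it contributes only to the rectangle term below.

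**Theorem 7.3** *For every $\delta>0$ there is a $C_\delta$ such that every specification $A$ is met pointwise by a blind rule of mean length at most*
$$\Bigl(\frac2{\pi^2}+\delta\Bigr)\operatorname{area}(A)+C_\delta\operatorname{rect}(A).$$

*Proof.* Take $\gamma,\ell,Y$ from Lemma 7.2, and fix an integer $p\ge2$. Define
$$B(T)=\frac{A(T)+\ln p}{p-1}+\gamma$$
where $A(T)>0$, and $B(T)=0$ elsewhere. With $C=1+\ln p+\gamma$,
$$\operatorname{area}(B)\le\frac{\operatorname{area}(A)}{p-1}+C\operatorname{rect}(A),\qquad \operatorname{rect}(B)\le C\operatorname{rect}(A).$$
For $k\ge1$ let $T_k=\sup\{T:B(T)\ge k\gamma\}$, with $\sup\emptyset=0$. Only finitely many $T_k$ are nonzero, and $\sum_kT_k\le\operatorname{area}(B)/\gamma$. Let the $Y_k$ be independent copies of $Y$, and put
$$\rho=\sum_kT_kY_k+\frac\ell\gamma\operatorname{rect}(B).$$
Then $\mathrm E\rho\le(2/\pi^2+\delta)\operatorname{area}(B)+(\ell/\gamma)\operatorname{rect}(B)$.

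Suppose that $T_{\rm mix}\le T$ and $A(T)>0$, and let $j=\lfloor B(T)/\gamma\rfloor$. Then $T_1,\dots,T_j\ge T$, and the constant term of $\rho$ is at least $j\ell T$. So $\mathrm Ee^{-\rho\Delta}$ is a product of $j$ matrices of the form in Lemma 7.2 and one further matrix of norm at most $1$. Hence
$$\|\mathrm Ee^{-\rho\Delta}\|\le e^{-j\gamma}\le e^{\gamma-B(T)}=\bigl(e^{-A(T)}/p\bigr)^{1/(p-1)}.$$
By Lemma 3.2, the sum of $p$ independent copies of the Poisson rule with random mean $\rho$ meets $A$ pointwise. Its mean length $p\,\mathrm E\rho$ is at most
$$\frac p{p-1}\Bigl(\frac2{\pi^2}+\delta\Bigr)\operatorname{area}(A)+O_{\delta,p}(\operatorname{rect}(A)).$$
Take $p$ large and rename $\delta$. □

Theorems 5.3 and 7.3 show that the least cost of meeting $A$ is always $\Theta(\operatorname{area}(A))$. It is $(2/\pi^2+o(1))\operatorname{area}(A)$ whenever $\operatorname{rect}(A)/\operatorname{area}(A)\to0$. We record two cases.

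**Corollary 7.4** *Let $5\le T_1\le T_2\le b$. The least cost of a sampler with $d(T)\le e^{-b/T}$ for all $T\in[T_1,T_2]$ is $\Theta\bigl(b(1+\ln(T_2/T_1))\bigr)$. As $T_2/T_1\to\infty$, it is*
$$\Bigl(\frac2{\pi^2}+o(1)\Bigr)\,b\ln\frac{T_2}{T_1}.$$

*Proof.* Take $A(T)=b/\max(T,T_1)$ for $T\le T_2$, and zero beyond. Its area is $b(1+\ln(T_2/T_1))$, and its largest rectangle has area $b$. □

With $T_1=5$ and $T_2=b$, the best $b$ attainable at cost $L$ is therefore $(\pi^2/2+o(1))L/\ln L$. The same example shows that the constant in Theorem 5.2 cannot be lowered.

**Corollary 7.5** *Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing. There are samplers of cost $O(b)$, one for each $b\ge5$, with $d(T)\le e^{-\psi(b/T)}$ for $5\le T\le b$, if and only if*
$$\int_1^\infty\frac{\psi(x)}{x^2}\,dx<\infty .$$

*Proof.* The corresponding specification has area $5\psi(b/5)+b\int_1^{b/5}\psi(x)x^{-2}\,dx$. The first term is at most $b\int_{b/5}^\infty\psi(x)x^{-2}\,dx$. Apply Theorems 5.3 and 7.3. □

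So an exponent growing like $x/\ln^2x$, where $x$ is the ratio of the budget to the mixing time, can be had without tuning. An exponent growing like $x/\ln x$ cannot.

## 8 The Coupon Collector's Rule

For exponents proportional to $1/T$ there is a much simpler rule. At each step of the walk, draw one of $n$ coupons uniformly at random, and stop when all have appeared. The mean length is $L=n(1+\frac12+\dots+\frac1n)$, so $n\sim L/\ln L$.

**Theorem 8.1** *For every $\delta>0$ there is a $C$ such that, for every $n$, every chain and every start, the coupon collector's rule gives $\tau\ge(1-\varepsilon)\mu$ with*
$$\varepsilon=C\exp\Bigl(-\Bigl(\frac{\pi^2}2-\delta\Bigr)\frac n{T_{\rm mix}+C}\Bigr).$$

No sampler of the same cost has a better constant. Indeed, a bound $d(T)\le Ce^{-b/(T+C)}$ for all $T$, with $C$ fixed, makes the integral in Theorem 5.2 at least $b\ln b-O(b)$.

*Proof.* A geometric time on $\{0,1,\dots\}$ with mean $w$ has matrix $R_w=(I+w\Delta)^{-1}$. The coupon collector's rule has matrix $\prod_{k=1}^nMR_{n/k-1}$. For $w\ge w'>0$,
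$$R_w=R_{w'}\Bigl(\frac{w'}wI+\Bigl(1-\frac{w'}w\Bigr)R_w\Bigr),$$
so a geometric time of mean $w$ is one of mean $w'$ followed by further blind steps. Such steps preserve any inequality $\tau\ge(1-\varepsilon)\mu$.

Fix an integer $p\ge2$ and put $a=n/(p+1)$. If $l\le a/p$ and $(l-1)p<k\le lp$, then $n/k-1\ge a/l$. The rule therefore contains $p$ independent copies of the rule with matrix $\prod_{l\le a/p}R_{a/l}$.

We claim that there are constants $b$ and $C'$, depending only on $\delta$, such that for $T\ge T_{\rm mix}$ and $x=a/T$,
$$\Bigl\|\prod_{l\le bx}R_{a/l}\Bigr\|\le C'e^{-(\pi^2/2-\delta)x}. \tag{5}$$
Given this, take $T=T_{\rm mix}+bp$, so that $bx\le a/p$. Lemma 3.2 then yields
$$\varepsilon\le pC'^{\,p-1}\exp\Bigl(-\Bigl(\frac{\pi^2}2-\delta\Bigr)\frac{p-1}{p+1}\cdot\frac nT\Bigr).$$
The theorem follows on taking $p$ large and renaming $\delta$.

To prove (5), choose $0<y_0<\pi$ with $\pi y_0/2>\pi^2/2-\delta$. Take $\kappa$ from Theorem 6.1, and put $c=\kappa/2$. Since
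$$\int_0^\infty\tfrac12\ln(1+y_0^2/u^2)\,du=\frac{\pi y_0}2,\qquad \int_0^\infty\ln(1+c/u)\,du=\infty,$$
we can choose $b$ so that both integrals, taken over $(0,b)$, exceed $\pi^2/2-\delta$.

The product in (5) is $F(G)$, where
$$G=T\Delta,\qquad F(z)=\prod_{l=1}^K(1+xz/l)^{-1},\qquad K=\lfloor bx\rfloor .$$
Its norm is at most $1$, so we may assume that $x$ is large. In particular, assume $x\ge1/\kappa$ and $K\ge3$.

By Theorem 6.1 and a Neumann series, $\|(z-G)^{-1}\|\le2/\kappa$ on the rectangle $|\operatorname{Re}z|\le c$, $|\operatorname{Im}z|\le y_0$. Since $\|e^{-tG}\|\le1$ for $t\ge 0$, we also have $\|(z-G)^{-1}\|\le1/|\operatorname{Re}z|$ for $\operatorname{Re}z<0$.

Form a path from the line $\operatorname{Re}z=-1/(2x)$ by replacing its part with $|\operatorname{Im}z|<y_0$ by a rectangular detour out to $\operatorname{Re}z=c$. This path separates the poles of $F$ from the spectrum of $G$ on $\mathcal B$, and the resolvent has norm at most $2x$ along it. Cauchy's formula gives
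$$\|F(G)\|\le\frac x\pi\int|F(z)|\,|dz| .$$

On the segment $\operatorname{Re}z=c$, comparison of a sum with an integral gives
$$|F(z)|\le\exp\Bigl(-x\int_{1/x}^b\ln(1+c/u)\,du\Bigr).$$
On the rest of the path, $y=|\operatorname{Im}z|\ge y_0$ and
$$|1+xz/l|\ge\Bigl(1-\frac1{2l}\Bigr)\bigl(1+x^2y^2/l^2\bigr)^{1/2}.$$
Use $\prod_{l\le K}(1-1/(2l))^{-1}\le2\sqrt K$, and treat the factors $l=1,2$ separately. This gives
$$|F(z)|\le\frac{4\sqrt K}{x^2y^2}\exp\Bigl(-x\int_{3/x}^b\tfrac12\ln(1+y_0^2/u^2)\,du\Bigr).$$
For large $x$, the integrals in both exponents exceed $\pi^2/2-\delta$ by a fixed positive amount. Integration along the path contributes only a factor polynomial in $x$, and (5) follows. □
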